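\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\QP}{QP}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
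\newcommand{\Herm}{\mathbb H}
\newcommand{\Cent}{\mathcal Z}

\title[Rank-One Generation of Strictly Feasible Spectrahedra]{Recognizing Rank-One Generation of Strictly Feasible Spectrahedra in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The semidefinite relaxation of a system of homogeneous quadratic equations is exact for every quadratic objective precisely when its feasible cone is generated by rank-one matrices. We recognize this property in randomized polynomial time, for any number of real symmetric or complex Hermitian equations with rational data, under the promise that the relaxation is strictly feasible. In contrast, deciding exactness for one objective is NP-hard, and recognition without the promise is at least as hard as exact semidefinite feasibility. The algorithm rests on a rigidity theorem: along a real analytic curve of strictly feasible matrix spaces, rank-one generation holds either everywhere or only at isolated parameters. As a consequence, a strictly feasible cone with irreducible determinant is rank-one generated if and only if one general boundary face is. The results concern equations; quadratic inequality constraints are not covered.
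\end{abstract}

\maketitle

\section{Introduction}
A quadratically constrained quadratic program is relaxed by replacing the outer product of its variable with a positive semidefinite matrix. For Hermitian matrices $A_1,\ldots,A_m$ of order $n$, put
\[
L=\{X\in\Herm^n:\langle A_j,X\rangle=0\ (1\le j\le m)\},
\]
and let $K(L)=\{X\in L:X\succeq0\}$ and $V(L)=\{x\in\C^n:xx^*\in L\}$. The homogeneous program with objective $C$ and its relaxation are
\[
\QP(C)=\min_{x\in V(L),\ \|x\|=1}x^*Cx,
\qquad
\SDP(C)=\min_{X\in K(L),\ \tr X=1}\langle C,X\rangle .
\]
Real programs are the case in which the equations include $\operatorname{Im}X=0$. For example, Max-Cut is, up to scaling, the real program with $X_{11}=\cdots=X_{nn}$.

We call $L$ \emph{rank-one generated}, or ROG, if every member of $K(L)$ is a sum of rank-one members of $K(L)$. We call it \emph{strictly feasible} if it contains a positive definite matrix. Rank-one generation means that $\QP(C)=\SDP(C)$ for every $C$. Many classical theorems assert that a particular space is ROG. Examples are the S-lemma for one real or two complex equations \cite{PT07}, the Kalman--Yakubovich--Popov lemma \cite{Rantzer96}, the decomposition of matrices with chordal sparsity \cite{AHMR88}, and Hilbert's theorem on ternary quartics \cite{Hilbert88}. We ask whether one efficient algorithm can decide every assertion of this kind.

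Bhardwaj, Chen and Narayanan \cite{BCN26} studied this question for optimal faces of exact Max-Cut relaxations. They recognize in deterministic polynomial time whether the optimal cuts generate the optimal face, provided that strict complementarity holds. Without that hypothesis, they show that recognition is equivalent to exact semidefinite feasibility. Their algorithm uses a special feature of the elliptope: a face generated by cuts is a simplex, so all its vertices can be recovered by diagonalizing one pencil. A general ROG cone has a continuum of extreme rays, which cannot be listed. Our main result shows that the tractable half of their dichotomy nevertheless extends, with randomization, to all real and complex spectrahedra.

\begin{theoremalpha}[Recognition; Theorem~\ref{thm:recognition}]\label{thm:A}
Given Hermitian matrices $A_1,\ldots,A_m$ with entries in $\Q(i)$, promised to define a strictly feasible space $L$, one can decide in randomized polynomial time whether $L$ is rank-one generated. A positive definite member of $L$ is not required as input.
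\end{theoremalpha}

Under the promise, exactness for all objectives is therefore tractable, although exactness for a given objective is NP-hard already for Max-Cut \cite{DP93,Bhardwaj26}. Corollary~\ref{cor:optimal} gives the version for bounded optimal faces with supplied support. Removing the promise would give a randomized polynomial-time algorithm for exact semidefinite feasibility (Remark~\ref{rem:limits}).

The algorithm inspects a single face at each stage. Every face of an ROG cone is ROG, so one face can refute the property. The next theorem says that one general face can also establish it.

\begin{theoremalpha}[One general face; Lemma~\ref{lem:split} and Theorem~\ref{thm:oneface}]\label{thm:B}
Let $L\subseteq\Herm^n$ contain the identity, with $n\ge2$, and regard the determinant as a polynomial on $L$.
\begin{enumerate}
\item If the determinant is reducible over $\C$, then $L$ is ROG if and only if it is congruent to a direct sum of two smaller ROG spaces.
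\item If the determinant is irreducible over $\C$, then for every $Z\in L$ outside a proper algebraic subset, $L$ is ROG if and only if the smallest face of $K(L)$ containing $Z-\lambda_{\min}(Z)I$ is ROG.
\end{enumerate}
\end{theoremalpha}

Every strictly feasible space contains the identity after a congruence. Theorem~\ref{thm:B} is thus a recursive characterization of strictly feasible ROG spaces. It also implies that, among strictly feasible spaces, the property depends only on the complexification (Corollary~\ref{cor:complexification}). The passage from one face to all faces is a form of analytic continuation.

\begin{theoremalpha}[Rigidity; Theorem~\ref{thm:rigidity}]\label{thm:C}
Let $L_t\subseteq\Herm^n$ be a real analytic family of strictly feasible spaces of constant dimension, indexed by an open interval. If $L_t$ is ROG on a set of parameters with an accumulation point in the interval, then every $L_t$ is ROG.
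\end{theoremalpha}

Hildebrand \cite{Hildebrand16} began the systematic study of ROG cones. He treated their faces, rank-one decompositions, tangent spaces and direct sums, and classified the real cones of small order. The elementary facts in Section~\ref{sec:prelim} are of this kind. Blekherman, Sinn and Velasco \cite{BSV17}, extending work of Blekherman, Smith and Velasco \cite{BSV16}, showed that real ROG cones correspond to reduced, totally real schemes of Castelnuovo--Mumford regularity two. For real data, their classification and the regularity criterion of Bayer and Stillman \cite{BS87} offer another route to a randomized test, although we have not seen this recorded. Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite{AKW23} characterized rank-one generation for two real quadratic inequalities.

We know of no classification or general test for complex data, and the real classification does not carry over. For instance, two general equations with a strictly feasible relaxation define an ROG space over $\C$ but not over $\R$. Example~\ref{ex:sphere} describes an exceptional complex surface. Our proofs use no classification and treat both fields together. The algorithm does use standard tools from computer algebra: the Ruppert--Gao irreducibility test \cite{Ruppert99,Gao03}, the Weil bound, and random evaluation modulo a prime \cite{Schwartz80,IM83}.

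\subsection{Notation and organisation}
The real vector space $\Herm^n$ of Hermitian matrices carries the inner product $\langle A,B\rangle=\tr(AB)$. A \emph{space} $L$ is a real linear subspace of $\Herm^n$, its \emph{order} is $n$, and its complexification is $L_\C=L+iL\subseteq\C^{n\times n}$. Spaces $L$ and $GLG^*$ are congruent when $G$ is invertible. The direct sum $L_1\oplus L_2$ consists of all block diagonal matrices with blocks in $L_1$ and $L_2$. Irreducibility always refers to an algebraically closed field.

For $Y\in K(L)$, put
\[
L_Y=\{Z\in L:\range Z\subseteq\range Y\}.
\]
Then $K(L_Y)$ is the smallest face of $K(L)$ containing $Y$. We regard $L_Y$ as a strictly feasible space of order $\rank Y$, acting on $\range Y$. Convergence and analyticity of a family of spaces refer to their orthogonal projectors on $\Herm^n$. Running times count bit operations, and a randomized algorithm may err with probability at most $1/3$ on either answer.

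Section~\ref{sec:prelim} collects facts about faces and limits. Section~\ref{sec:rigidity} proves rigidity, and Section~\ref{sec:face} derives the reduction to one face and applies it to two examples. Section~\ref{sec:recognition} turns that reduction into an algorithm. Section~\ref{sec:conclusion} lists remaining questions.

\section{Faces and rank-one decompositions}
\label{sec:prelim}
We first record the standard link with exactness. By Carath\'eodory's theorem, the cone $K_1(L)$ generated by the matrices $xx^*$, $x\in V(L)$, consists of sums of at most $n^2$ such matrices. The trace of a sum bounds its terms, so $K_1(L)$ is closed. In particular, a strictly feasible space is ROG as soon as all its positive definite members lie in $K_1(L)$.

\begin{proposition}\label{prop:exact}
For a strictly feasible space $L$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $L$ is ROG;
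\item $\QP(C)=\SDP(C)$ for every $C\in\Herm^n$;
\item every $C\in\Herm^n$ with $x^*Cx\ge0$ on $V(L)$ is the sum of a positive semidefinite matrix and a member of $L^\perp$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (a) says that the closed cones $K_1(L)\subseteq K(L)$ coincide. Statement (b) says that their compact trace-one slices have the same support function. By strict feasibility, the dual cone of $K(L)$ is the sum of the positive semidefinite cone and $L^\perp$. Hence (c) says that the two dual cones coincide.
\end{proof}

Subtracting the largest possible multiple of a rank-one matrix moves an interior point to the boundary. For $X\succ0$ and $x\ne0$, write
\[
X/x=X-\frac{xx^*}{x^*X^{-1}x}.
\]

\begin{lemma}\label{lem:faces}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $L$ is ROG, then so is $L_Y$ for every $Y\in K(L)$. A direct sum is ROG if and only if its summands are.
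\item The matrix $X/x$ is positive semidefinite, its kernel is spanned by $X^{-1}x$, and its range does not contain $x$.
\item If $Y\succeq0$ has rank $n-1$ and $x\notin\range Y$, then $Y+xx^*\succ0$ and $(Y+xx^*)/x=Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The range of a sum of positive semidefinite matrices contains the range of each term. This gives (a). The matrix $X^{-1/2}(X/x)X^{-1/2}$ is the orthogonal projector onto the complement of $X^{-1/2}x$, and $x^*X^{-1}x\ne0$. This gives (b). In (c), the kernels of $Y$ and $xx^*$ meet only in zero, so $X=Y+xx^*\succ0$. The polynomial $\det(X-\lambda xx^*)$ has degree one. Its two singular members $Y$ and $X/x$ must therefore agree.
\end{proof}

Strict feasibility also controls limits. The second assertion below is the one that distinguishes ROG spaces: their solution sets cannot grow suddenly in the limit.

\begin{lemma}\label{lem:limit}
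Let ROG spaces $L_j$ converge to a strictly feasible space $L$. Then $L$ is ROG, and every $x\in V(L)$ is a limit of points $x_j\in V(L_j)$.
\end{lemma}
\begin{proof}
The projections onto $L_j$ of a positive definite member of $L$ converge to it, and are eventually positive definite. Such members are dense in $K(L)$. Hence every $X\in K(L)$ is a limit of matrices $X_j\in K(L_j)$. Write $X_j=\sum_{k=1}^{n^2}y_{jk}y_{jk}^*$ with $y_{jk}\in V(L_j)$. These vectors are bounded, and a convergent subsequence shows that $X\in K_1(L)$.

Now take $X=xx^*$ with $\|x\|=1$. Then
\[
\frac{\sum_k|x^*y_{jk}|^2}{\sum_k\|y_{jk}\|^2}=\frac{x^*X_jx}{\tr X_j}\longrightarrow1.
\]
Thus there are unit vectors $x_j\in V(L_j)$ with $|x^*x_j|\to1$. Multiplying them by suitable unimodular scalars makes them converge to $x$.
\end{proof}

\section{Rigidity in analytic families}
\label{sec:rigidity}
Real solutions of a family of equations can collide and disappear as the parameter moves. We show that this cannot destroy rank-one generation while the relaxation stays strictly feasible.

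\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $(L_t)_{t\in J}$ be a real analytic family of strictly feasible spaces of order $n$, where $J$ is an open interval. If $\{t:L_t\text{ is ROG}\}$ has an accumulation point in $J$, then it equals $J$.
\end{theorem}

The proof has three parts. First, the linearized equations of an ROG space give the true tangent space at each smooth solution. Second, this allows one solution to be continued analytically in $t$. Third, subtracting that solution reduces the order by one and permits induction.

\begin{lemma}\label{lem:tangent}
Let $L$ be strictly feasible and ROG. Suppose that $V(L)$ is a real analytic submanifold of $\C^n$ near a unit vector $x\in V(L)$, with real tangent space $T$ at $x$. Then
\[
T=\{u\in\C^n:xu^*+ux^*\in L\}.
\]
\end{lemma}
\begin{proof}
Differentiation gives the inclusion from left to right. For the converse, let $xu^*+ux^*\in L$, and let $w$ satisfy $\re w^*v=0$ for all $v\in T$. It suffices to prove that $\re w^*u=0$.

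The set $V(L)$ is closed under complex scaling, so $x,ix\in T$ and $w^*x=0$. There is a constant $\gamma>0$ such that
\begin{equation}\label{eq:curvature}
2\,|\re w^*(y-x)|\le\gamma\|y-x\|^2\qquad(y\in V(L)).
\end{equation}
Near $x$ this follows from smoothness, and away from $x$ from Cauchy--Schwarz. Define
\[
Q=wx^*+xw^*+\gamma(I-xx^*).
\]
If $y\in V(L)$ and $x^*y=1$, then $y^*Qy=2\re w^*(y-x)+\gamma\|y-x\|^2\ge0$ by \eqref{eq:curvature}. If $x^*y=0$, then $y^*Qy=\gamma\|y\|^2\ge0$. By scaling, $Q$ is nonnegative on $V(L)$. Since $L$ is ROG, $\langle Q,X\rangle\ge0$ for all $X\in K(L)$.

Strict feasibility supplies $P\in L$ with $P\succeq uu^*$. For every real $s$, the matrix
\[
xx^*+s(xu^*+ux^*)+s^2P\succeq(x+su)(x+su)^*
\]
belongs to $K(L)$. Pairing it with $Q$ and using $Qx=w$ gives $2s\re w^*u+s^2\langle Q,P\rangle\ge0$. The linear coefficient must vanish.
\end{proof}

\begin{lemma}\label{lem:persist}
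Let $L_t$ be a real analytic family near $t=0$, with $L_0$ strictly feasible. Suppose that $L_{t_j}$ is ROG for a sequence of nonzero numbers $t_j\to0$. Then there are a unit vector $x$ and a real analytic curve $x(t)\in V(L_t)$, defined near zero, with $x^*x(t)=1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}, $L_0$ is ROG, so $V(L_0)\setminus\{0\}$ is a nonempty semialgebraic set. It therefore has a point $x$ near which it is a real analytic submanifold, say of dimension $d$ \cite{BCR98}. Scale $x$ to have norm one.

Let $\Pi_t$ be the orthogonal projector onto $L_t$, and put $\Phi(t,y)=yy^*-\Pi_t(yy^*)$. The zeros of $\Phi(t,\cdot)$ form $V(L_t)$. By Lemma~\ref{lem:tangent}, the derivative of $\Phi$ with respect to $y$ at $(0,x)$ has real rank $2n-d$. Choose $2n-d$ real components of $\Phi$ whose derivatives in $y$ are independent there. By the implicit function theorem, their common zeros in a neighbourhood of $(0,x)$ have an analytic chart
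\[
(t,s)\longmapsto(t,\phi(t,s)),\qquad |t|<\delta,\quad s\in B,
\]
where $B\subseteq\R^d$ is an open ball and $\phi(0,0)=x$. We show that the remaining equations also hold, that is, that $g(t,s)=\|\Phi(t,\phi(t,s))\|^2$ vanishes identically.

Near $x$, the $d$-dimensional manifold $V(L_0)$ lies in the $d$-dimensional manifold $\phi(0,B)$, and is therefore open in it. Analyticity gives $g(0,s)=0$ for all $s\in B$. Suppose that $g\not\equiv0$. Write $g=t^kg_1$, where $g_1$ is analytic and $g_1(0,s_0)\ne0$ for some $s_0\in B$. Then $y_0=\phi(0,s_0)$ belongs to $V(L_0)$, but some neighbourhood of $(0,y_0)$ contains no zero of $\Phi$ with $t\ne0$. This contradicts Lemma~\ref{lem:limit}, applied to the spaces $L_{t_j}$. Hence $g\equiv0$, and $x(t)=\phi(t,0)/(x^*\phi(t,0))$ is the required curve.
\end{proof}

We state the inductive step separately, because it is used again in Section~\ref{sec:face}.

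\begin{lemma}\label{lem:transport}
Let $n\ge2$, and assume Theorem~\ref{thm:rigidity} in order $n-1$. On an open interval $J$, let $L_t\subseteq\Herm^n$, $X(t)\in L_t$ and $x(t)\in V(L_t)$ be real analytic, with $X(t)\succ0$ and $c^*x(t)=1$ for a fixed vector $c$. Put $Y(t)=X(t)/x(t)$. If $(L_t)_{Y(t)}$ is ROG on a set of parameters with an accumulation point in $J$, then $X(t)\in K_1(L_t)$ for every $t\in J$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:faces}(b), $(L_t)_{Y(t)}$ is the kernel of the real linear map
\[
\Psi_t(Z)=\bigl(Z-\Pi_tZ,\ ZX(t)^{-1}x(t)\bigr),\qquad Z\in\Herm^n.
\]
The dimension of this kernel may jump. However, the analytic self-adjoint family $\Psi_t^\top\Psi_t$ has analytic eigenvalues and eigenprojections \cite[Chapter~II, Section~6]{Kato}. The eigenvalues that vanish identically determine an analytic family $N_t\subseteq(L_t)_{Y(t)}$, with equality outside a set having no accumulation point in $J$. By continuity, $Y(t)\in N_t$ for every $t$.

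The map $\pi_t=I-x(t)c^*$ has range $c^\perp$ and kernel $\C x(t)$. Since $x(t)\notin\range Y(t)$, it maps $\range Y(t)$ isomorphically onto $c^\perp$. Thus the spaces $\pi_tN_t\pi_t^*$ are congruent to $N_t$ and form an analytic family of order $n-1$ on the fixed space $c^\perp$. They are strictly feasible because they contain $\pi_tY(t)\pi_t^*$. They are ROG on a set with an accumulation point, and hence for every $t$. It follows that $Y(t)\in K_1(L_t)$. Adding back a positive multiple of $x(t)x(t)^*$ gives $X(t)\in K_1(L_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
We use induction on $n$, the case $n=1$ being trivial. The set of accumulation points of ROG parameters is closed in $J$. We show that $L_t$ is ROG throughout a neighbourhood of each such point. That set is then also open, and connectedness of $J$ completes the proof.

Translate the point to zero, and take $x(t)$ from Lemma~\ref{lem:persist}. Fix $P\succ0$ in $L_0$. Choose $\delta>0$ so that $x(t)$ is defined and $\Pi_tP\succ0$ on $[-\delta,\delta]$. Let $|\tau|<\delta$, let $X\in L_\tau$ be positive definite, and set
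\[
X(t)=\Pi_tX+\gamma(t-\tau)^2\,\Pi_tP .
\]
The first term is positive definite near $\tau$. For large $\gamma$, the second term dominates it on the rest of the compact interval. Hence $X(t)\succ0$ throughout, and $X(\tau)=X$.

Whenever $L_t$ is ROG, so is its face at $X(t)/x(t)$, by Lemma~\ref{lem:faces}(a). These parameters accumulate at zero. Lemma~\ref{lem:transport} gives $X\in K_1(L_\tau)$. Since $X$ was an arbitrary positive definite member, $L_\tau$ is ROG.
\end{proof}

\section{Reduction to one general face}
\label{sec:face}
We now apply rigidity inside a fixed cone. The result is a local criterion: it is enough to examine the faces along an arbitrarily small patch of the boundary.

\begin{theorem}[Local criterion]\label{thm:local}
Let $L$ be strictly feasible of order $n\ge2$. Let $Y_0\in K(L)$ have rank $n-1$, and let $x\in V(L)\setminus\range Y_0$. If $L_Y$ is ROG for every singular $Y\in K(L)$ sufficiently close to $Y_0$, then $L$ is ROG.
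\end{theorem}
\begin{proof}
Let $X\in L$ be positive definite, and put $X(t)=(1-t)(Y_0+xx^*)+tX$. This matrix is positive definite on an open interval containing $[0,1]$. By Lemma~\ref{lem:faces}(c), $X(t)/x$ tends to $Y_0$ as $t\to0$, so its face is ROG for all small $t$. Lemma~\ref{lem:transport}, with $L_t=L$ and $x(t)=x$, gives $X=X(1)\in K_1(L)$.
\end{proof}

The vector $x$ cannot be omitted. Let $L$ consist of the matrices $Z\oplus[Z_{12}]$ with $Z$ real symmetric of order two. The faces near $I_2\oplus[0]$ are diagonal cones, and are ROG. Yet every rank-one member of $L$ has $Z_{12}=0$, so $L$ is not ROG. In this example the determinant factors although the space does not split. The next lemma shows that this never happens for an ROG space.

\begin{lemma}\label{lem:split}
Let $L$ be strictly feasible, with $\det$ reducible on $L_\C$. Then $L$ is ROG if and only if it is congruent to a direct sum of two smaller ROG spaces.
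\end{lemma}
\begin{proof}
One direction is Lemma~\ref{lem:faces}(a). Suppose that $L$ is ROG, and write $\det=f_1f_2$ with positive degrees $n_1+n_2=n$. For nonzero $x\in V(L)$, the polynomial $\det(Z+\lambda xx^*)$ in $(Z,\lambda)$ has degree exactly one in $\lambda$. Thus exactly one factor $f_j$ varies in the direction $xx^*$, and the other is invariant under translation by $xx^*$. Let $V_j$ be the set of vectors $x$ for which $f_j$ varies, and let $E_j$ be its complex span. A rank-one decomposition of a positive definite $P\in L$ shows that $E_1+E_2=\C^n$.

Choose a basis $x_1,\ldots,x_k$ of $E_1$ from $V_1$, and put $S=\sum_lx_lx_l^*$. The polynomial $\det(P+\lambda S)$ has degree $k$, while $f_2(P+\lambda S)$ is constant. Hence $\dim E_1\le n_1$, and likewise $\dim E_2\le n_2$. It follows that $\C^n=E_1\oplus E_2$ and $\dim E_j=n_j$. Since $L$ is spanned by its rank-one members, it is the direct sum of its parts supported on $E_1$ and on $E_2$. Both parts are ROG by Lemma~\ref{lem:faces}(a).
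\end{proof}

When the determinant is irreducible, the boundary is curved, and the extra rank-one matrix in Theorem~\ref{thm:local} can be found in a neighbouring face.

\begin{theorem}[One general face]\label{thm:oneface}
Let $L$ have order $n\ge2$ and contain $I$, and suppose that $\det$ is irreducible on $L_\C$. Put $\beta(Z)=Z-\lambda_{\min}(Z)I$. There is a nonzero polynomial $h$ on $L$ such that, whenever $h(Z)\ne0$, the matrix $\beta(Z)$ has rank $n-1$ and
\[
L\text{ is ROG}\quad\Longleftrightarrow\quad L_{\beta(Z)}\text{ is ROG}.
\]
\end{theorem}
\begin{proof}
In a basis of $L$ containing $I$, the determinant is irreducible and monic in the coordinate of $I$. Its discriminant $h_0$ in that coordinate is therefore a nonzero polynomial. If $h_0(Z)\ne0$, then $Z$ has distinct eigenvalues and $\rank\beta(Z)=n-1$. If $L$ is ROG, Lemma~\ref{lem:faces}(a) allows us to take $h=h_0$.

Suppose that $L$ is not ROG. The set $\mathcal S=\{Z\in L:L_{\beta(Z)}\text{ is ROG}\}$ is semialgebraic, since decompositions need at most $n^2$ terms. We claim that its interior $\mathcal U$ is empty. Then $\mathcal S$ lies in the zero set of a nonzero polynomial $h_1$, and $h=h_0h_1$ has the required property.

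Assume that $\mathcal U\ne\varnothing$. This set is invariant under adding real multiples of $I$. It therefore contains a positive semidefinite matrix $Y_0$ of rank $n-1$. Every singular $Y\in K(L)$ near $Y_0$ lies in $\mathcal U$ and satisfies $\beta(Y)=Y$, so $L_Y$ is ROG.

Let $a$ be a unit vector in $\ker Y_0$, and put $\ell(Z)=a^*Za$. If $\ell(\beta(Z))=0$ on all of $\mathcal U$, then $\lambda_{\min}=\ell$ there, and $\det(Z-\ell(Z)I)$ vanishes identically. The determinant then vanishes on the hyperplane $\ker\ell$ and is divisible by $\ell$. This contradicts irreducibility, as $n\ge2$. Hence $\ell(\beta(Z))>0$ for some $Z\in\mathcal U$. The matrix $\beta(Z)$ has a rank-one decomposition in $L$, and one of its terms $xx^*$ has $a^*x\ne0$. Theorem~\ref{thm:local} now makes $L$ ROG, a contradiction.
\end{proof}

The local criterion can also be applied by hand. The conclusions of the next two examples are known. We include them to show how little of the boundary needs to be examined.

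\begin{example}[Ternary quartics]\label{ex:hilbert}
Let $x(\xi)\in\R^6$ list the quadratic monomials in $\xi\in\R^3$, and let $L$ be spanned by the matrices $x(\xi)x(\xi)^\top$. This strictly feasible space is the dual of the space of quartic forms. Summing these matrices over five distinct projective points of the conic $\xi_1^2+\xi_2^2=\xi_3^2$ gives a matrix $Y_0$ of rank five. A point off the conic gives a vector outside its range.

The kernel of a nearby singular $Y\in K(L)$ is a nearby conic, which is smooth and has real points. The space $L_Y$ consists of the functionals that vanish on multiples of that conic. Parametrizing the conic identifies $L_Y$ with the Hankel matrices of order five. These form an ROG space, because nonnegative binary forms are sums of squares. Theorem~\ref{thm:local} shows that $L$ is ROG. Since $V(L)$ consists of the multiples of the vectors $x(\xi)$, Proposition~\ref{prop:exact} recovers Hilbert's theorem that nonnegative ternary quartics are sums of squares.
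\end{example}

\begin{example}[A complex surface]\label{ex:sphere}
For $\zeta\in\C$, let $x(\zeta)=(1,\zeta,\zeta^2,\bar\zeta,\zeta\bar\zeta,\zeta^2\bar\zeta)^\top$, and let $L$ be spanned by the matrices $x(\zeta)x(\zeta)^*$. This space is strictly feasible. Its complexification is dual to the sixteen-dimensional space of polynomials of degree at most three in each of $\zeta,\bar\zeta$. The function
\[
g_0(\zeta)=\bar\zeta(\zeta^2-\tfrac14)-\zeta
\]
vanishes at $0$, $\pm\sqrt5/2$ and $\pm i\sqrt3/2$. Its real Jacobian $(2|\zeta|^2-1)^2-|\zeta^2-\frac14|^2$ takes the nonzero values $15/16$, $5/4$ and $-3/4$ there. Separating even and odd coordinates shows that the five vectors $x(\zeta)$ at these zeros are independent. Let $Y_0$ be the sum of their outer products. Any $\zeta$ with $g_0(\zeta)\ne0$ gives a vector outside $\range Y_0$.

For a nearby singular $Y\in K(L)$, a suitably scaled kernel vector $a$ gives a function $g=a^*x$ close to $g_0$. The five simple zeros persist, so $L_Y$ contains the outer products of five independent vectors. Moreover, $L_Y$ annihilates the twelve polynomials $\bar gx_j$ and $g\bar x_j$. At $g=g_0$ these span a space of dimension eleven, because $g_0$ and $\bar g_0$ are coprime. Nearby, therefore, $\dim L_Y\le5$, and $L_Y$ is congruent to the space of diagonal matrices. Theorem~\ref{thm:local} shows that $L$ is ROG. This is the dual form of Hildebrand's semidefinite description of nonnegative cubic polynomials on the two-sphere \cite{Hildebrand22}.
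\end{example}

\section{Recognizing rank-one generation}
\label{sec:recognition}
Theorem~\ref{thm:B} suggests an algorithm: split the space when possible, and otherwise pass to a general face. Each passage adjoins an eigenvalue, so after $n$ stages the algebraic degrees and bit lengths may be exponential. Numerical approximation does not directly help, because the dimension of each face must be found exactly.

We avoid this growth in two steps. First we remove order and complex conjugation from the recursion, so that any eigenvalue may replace the smallest one. Then we run the resulting procedure over finite fields, where an eigenvalue can be found in the current field by resampling.

\subsection{The descent procedure}
The procedure works over an algebraically closed field $\Omega$ of characteristic zero or greater than $2n^2$. Its input is a basis of a linear space $M\subseteq\Omega^{n\times n}$. It reads parameters $u_1,u_2,\ldots\in\Omega$ in order. To \emph{draw} a member of a space means to combine its basis vectors with fresh parameters as coefficients.

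\smallskip\noindent\textbf{Step 1: Normalize.}
Draw $C\in M$, and reject if $C$ is singular. Replace $M$ by $MC^{-1}$, so that $I\in M$. Accept if $n=1$.

\smallskip\noindent\textbf{Step 2: Test the determinant.}
Draw $A,B\in M$, and form $f(s,\lambda)=\det(A+sB+\lambda I)$. Go to Step~3 if $f$ is irreducible, and to Step~4 otherwise.

\smallskip\noindent\textbf{Step 3: Pass to a face.}
Read a fresh parameter $s$, take any root $\lambda$ of $f(s,\cdot)$, and put $Y=A+sB+\lambda I$. Reject unless $\rank Y=n-1$. Compute
\[
M_Y=\{Z\in M:\ker Z\supseteq\ker Y,\ \range Z\subseteq\range Y\}.
\]
Write its members as matrices of order $n-1$, using bases of $\Omega^n/\ker Y$ and $\range Y$. Return the answer of the procedure on $M_Y$.

\smallskip\noindent\textbf{Step 4: Split.}
Compute the linear space
\[
\Cent(M)=\{P\in\Omega^{n\times n}:PZ=ZP\in M\text{ for all }Z\in M\},
\]
and draw $P\in\Cent(M)$. Reject if $P$ has only one eigenvalue. Otherwise run the procedure on the restriction of $M$ to each generalized eigenspace of $P$, and accept if all these calls accept.

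\smallskip
The set $\Cent(M)$ is an algebra containing $I$. It contains the spectral projectors of $P$, so $M$ is the direct sum of the restrictions in Step~4. By induction on $n$, the procedure makes at most $2n-1$ calls in total.

Step~2 is implemented by linear algebra. If $\gcd(f,\partial_\lambda f)\ne1$, then $f$ is reducible. This condition is tested by evaluating the discriminant in $\lambda$ at $s=0,\ldots,n^2$. Otherwise let $(n,n')$ be the degrees of $f$ in $(\lambda,s)$. Gao's theorem \cite{Gao03} states that, in characteristic zero or greater than $(2n-1)n'$, the number of irreducible factors of $f$ equals the dimension of the space of polynomials $g$ such that
\[
\partial_s(g/f)=\partial_\lambda(g'/f)\quad\text{for some }g',
\qquad \deg g\le(n-1,n'),\quad \deg g'\le(n,n'-1).
\]
Thus the whole procedure uses polynomially many field operations, zero tests and root extractions.

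\subsection{Correctness for generic parameters}
A strictly feasible space $L$ is a \emph{model} of $M\subseteq\C^{n\times n}$ if
\begin{equation}\label{eq:model}
G\,\sigma(M)\,H=L_\C
\end{equation}
for some invertible matrices $G,H$ and some field automorphism $\sigma$ of $\C$, applied entrywise. The automorphism is what lets us exchange an arbitrary eigenvalue for the smallest one.

\begin{proposition}\label{prop:generic}
Let $L$ be a model of $M$. Run the procedure over $\C$, with parameters algebraically independent over the field generated by the entries of the input basis. For every choice of roots, the procedure accepts if and only if $L$ is ROG.
\end{proposition}
\begin{proof}
We use induction on $n$. Every computed value is algebraic over the field generated by the input and the parameters already read. Fresh parameters are therefore algebraically independent over all previously computed values. Since $M$ contains an invertible matrix, Step~1 does not reject, and the normalization preserves the model. This settles $n=1$. For $n\ge2$, apply a congruence so that $I\in L$. Let $k$ be the field generated by the entries of the normalized basis of $M$, and put $r=\dim M$.

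\smallskip\noindent\emph{The determinant test.}
By \eqref{eq:model}, the determinant is irreducible on $M$ exactly when it is irreducible on $L_\C$. Up to a nonzero scalar, $f$ is the restriction of the determinant of the original input space to a generic plane. A factorization of the determinant restricts to a nontrivial factorization of $f$. Conversely, a generic plane section of an irreducible hypersurface is reduced and irreducible, by Bertini's theorem \cite{Jouanolou83}. Thus Step~3 is reached precisely when $\det$ is irreducible on $L_\C$.

\smallskip\noindent\emph{The irreducible case.}
The matrix $Y$ lies on the irreducible hypersurface $\{\det=0\}\subseteq M$, which is defined over $k$ and has dimension $r-1$. We have $A=Y-sB-\lambda I$, and $A$ has transcendence degree $r$ over $k(B,s)$. Hence $Y$ has transcendence degree $r-1$ over $k$. In other words, it is a generic point of the hypersurface.

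Let $k'$ be a countable field containing $\sigma(k)$ and the entries of $G$, $H$ and a basis of $L$. Choose $Z\in L$ with real coordinates algebraically independent over $k'$ and with $h(Z)\ne0$, where $h$ comes from Theorem~\ref{thm:oneface}. These conditions exclude only a null set. The matrix $Y'=\beta(Z)$ differs from $Z$ by a scalar matrix, so it has transcendence degree at least $r-1$ over $k'$.

Consequently, $\sigma(Y)$ and $G^{-1}Y'H^{-1}$ are both generic points over $\sigma(k)$ of the hypersurface $\{\det=0\}\subseteq\sigma(M)$. The fields that they generate are isomorphic over $\sigma(k)$, by a map taking one point to the other. This map extends to an automorphism $\tau$ of $\C$. Since $\tau$ fixes $\sigma(k)$,
\[
G\,\tau\sigma(M)\,H=L_\C,\qquad G\,\tau\sigma(Y)\,H=Y'.
\]
In particular, $\rank Y=n-1$, and $M_Y$ is carried to the space of members of $L_\C$ annihilated on both sides by $\ker Y'$. That space is closed under adjoints, so it is the complexification of $L_{Y'}$. Thus $L_{Y'}$ is a model of $M_Y$. By induction, the recursive call accepts exactly when $L_{Y'}$ is ROG. By Theorem~\ref{thm:oneface}, this happens exactly when $L$ is ROG.

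\smallskip\noindent\emph{The reducible case.}
For $P\in\Cent(M)$, put $\widetilde P=G\sigma(P)G^{-1}$. Since $I\in L$, the matrix $G^{-1}H^{-1}$ belongs to $\sigma(M)$ and commutes with $\sigma(P)$. Hence also $\widetilde P=H^{-1}\sigma(P)H$. For $Z\in\sigma(M)$, it follows that
\[
\widetilde P\,(GZH)=G\sigma(P)ZH=GZ\sigma(P)H=(GZH)\,\widetilde P\in L_\C .
\]
Thus $P\mapsto\widetilde P$ maps $\Cent(M)$ into $\Cent(L_\C)$. It is a bijection, by the same argument with the roles exchanged.

The algebra $\Cent(L_\C)$ lies in $L_\C$, so it is commutative. It is also closed under adjoints. Therefore $\widetilde P$ is normal, and its spectral projectors are Hermitian members of $\Cent(L_\C)$. They decompose $L$ as a direct sum of strictly feasible spaces. Both $G$ and $H^{-1}$ carry the eigenspaces of $\sigma(P)$ to those of $\widetilde P$, so these summands are models of the restrictions in Step~4. If $P$ has at least two eigenvalues, induction and Lemma~\ref{lem:faces}(a) show that the answer is correct.

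It remains to justify rejection. If $L$ is ROG, it splits by Lemma~\ref{lem:split}. We may then choose the congruence so that $L$ is block diagonal and still contains $I$. Thus $\Cent(L_\C)$ contains a nontrivial projector, and so does $\Cent(M)$. The polynomial identity $(nP-(\tr P)I)^n=0$ therefore fails for a generic $P\in\Cent(M)$. Such a matrix has at least two eigenvalues, and Step~4 does not reject at this point.
\end{proof}

\begin{corollary}\label{cor:complexification}
Let $L$ and $L'$ be strictly feasible, with $GL_\C H=L'_\C$ for some invertible matrices $G,H$. Then $L$ is ROG if and only if $L'$ is.
\end{corollary}
\begin{proof}
Both spaces are models of $L_\C$. Apply Proposition~\ref{prop:generic} twice to one run of the procedure.
\end{proof}

\subsection{Specialization to finite fields}
The next lemma extends the usual modular identity test for straight-line programs \cite{Schwartz80,IM83} to programs that extract roots. An \emph{algebraic program} starts from the constants $0$ and $1$. In one step it may add, subtract or multiply two values, read the next parameter, or branch on whether a value is zero. At a cost of $d$ steps, it may request a root of a monic polynomial of degree $d$ whose coefficients it has computed. Any root may be returned.

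Division by a value known to be nonzero can be simulated with polynomial overhead, by storing numerators and denominators. If the coefficients of a monic polynomial have common denominator $e$, then the multiples $e\lambda$ of its roots satisfy a monic polynomial whose coefficients need no division.

\begin{lemma}\label{lem:specialize}
Suppose that every run of an algebraic program has at most $N$ steps, and put $D=N4^N$. There is a nonzero polynomial $\Delta\in\Z[u_1,\ldots,u_N]$, of degree at most $D$ and with coefficients of magnitude at most $2^D$, with the following property. Let $p$ be prime and let $\bar u\in\overline{\F}_p^{\,N}$ satisfy $\Delta(\bar u)\ne0$. Then every run over $\overline{\F}_p$ with parameters $\bar u$ takes the same branches as some run over $\C$ with algebraically independent parameters.
\end{lemma}
\begin{proof}
Fix algebraically independent $u_1,\ldots,u_N\in\C$, and let $\mathcal O$ be the integral closure of $\Z[u]$ in $\C$. Consider all runs with these parameters. Their values lie in $\mathcal O$. A root extraction of cost $d$ has at most $d\le2^d$ outcomes, so there are at most $2^N$ runs. The set $\mathcal G$ of nonzero values produced in these runs therefore has at most $N2^N$ members.

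Automorphisms over $\Q(u)$ permute the runs, and hence permute $\mathcal G$. The product $\Delta=\prod_{g\in\mathcal G}g$ is thus a nonzero member of $\mathcal O\cap\Q(u)=\Z[u]$.

\smallskip\noindent\emph{Size.}
Let $z\in\C^N$ have coordinates of modulus at most $\rho$, where $\rho\ge2$. By integrality, evaluation at $z$ extends to a homomorphism $\psi:\mathcal O\to\C$. Suppose that all earlier values of a run have images of modulus at most $b\ge2$. The image of a sum, a product or a root then has modulus at most $2b$, $b^2$ or $1+b$, respectively. Each bound is at most $b^2$. Hence $|\psi(g)|\le\rho^{2^N}$ for $g\in\mathcal G$, and $|\Delta(z)|\le\rho^D$. Cauchy's estimates give the degree bound as $\rho\to\infty$, and the coefficient bound at $\rho=2$.

\smallskip\noindent\emph{Lifting a run.}
Extend $u\mapsto\bar u$ to a homomorphism $\varphi:\mathcal O\to\overline{\F}_p$. Since $\varphi(\Delta)\ne0$, no member of $\mathcal G$ maps to zero. We lift the given run one step at a time, so that $\varphi$ maps the lifted values to the given ones. Ring operations and parameters lift directly. A monic polynomial over $\mathcal O$ splits into linear factors over $\mathcal O$, so every root of its image is the image of a root. Finally, a lifted value maps to zero only if it is zero. The two runs therefore branch in the same way.
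\end{proof}

\begin{theorem}[Recognition]\label{thm:recognition}
Under the promise of strict feasibility, rank-one generation of a space defined by Hermitian matrices over $\Q(i)$ is decidable in randomized polynomial time.
\end{theorem}
\begin{proof}
Compute a basis of $L$ with entries in $\Z[i]$. Consider the algebraic program that takes a root of $T^2+1$, builds this basis from the binary expansions of its entries, and runs the descent procedure. Its length has a computable bound $N\ge n$ that is polynomial in the input length. Over $\C$ the procedure starts from $L_\C$ or its complex conjugate, and $L$ is a model of both. By Proposition~\ref{prop:generic}, every run with algebraically independent parameters gives the correct answer.

Choose a uniformly random prime $p\in[2^b,2^{b+1}]$, where $b$ is a sufficiently large constant multiple of $N$. In particular, $p>2n^2$. We simulate one run over $\overline{\F}_p$. Each recursive call works in a finite subfield $\F_q$, beginning with $q=p^2$, and draws its coefficients uniformly from that field.

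\smallskip\noindent\emph{Step 3 needs no field extension.}
When this step is reached, $f$ is an absolutely irreducible polynomial over $\F_q$ of degree $d\le n$. By the Weil bound for possibly singular plane curves \cite{LY94}, it has at least
\[
q+1-(d-1)(d-2)\sqrt q-d\ge q/2
\]
zeros in $\F_q^2$. It is monic in $\lambda$, so at least $q/(2n)$ values of $s$ admit a root in $\F_q$. Sample $s$ uniformly until this happens, and use the successful sample as the next parameter. The expected number of trials is at most $2n$.

\smallskip\noindent\emph{Step 4 needs only small extensions.}
Factor the characteristic polynomial of $P$ over $\F_q$. An irreducible factor of degree $e$ and multiplicity $\mu$ gives $e$ eigenvalues, each with a generalized eigenspace of dimension $\mu$. We handle each of them in its own copy of $\F_{q^e}$, without forming a common splitting field. The product $e\mu$ is at most the current order. Hence the product of $[\F_q:\F_{p^2}]$ and the current order never increases along the recursion, and is at most $n$.

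\smallskip\noindent\emph{Correctness.}
Let $\Delta$ and $D$ be given by Lemma~\ref{lem:specialize}. At most $D$ primes divide a fixed nonzero coefficient of $\Delta$. The chosen interval contains $\Omega(2^b/b)$ primes, so $\Delta$ vanishes identically modulo $p$ with probability $O(bD/2^b)$.

Conditionally on the past, each parameter takes any prescribed value with probability at most $2n/p$. Complete the unused parameters by uniform choices from $\F_p$. Substitution for one variable makes a nonzero polynomial of degree at most $D$ vanish identically for at most $D$ values. Substituting in order, we obtain
\[
\Pr[\Delta(\bar u)=0]\le O(bD/2^b)+2nND/2^b.
\]
This is less than $1/10$ for our choice of $b$. Outside this event, Lemma~\ref{lem:specialize} shows that the answer is correct.

\smallskip\noindent\emph{Bit complexity.}
Every field element has $O(nb)$ bits. Sampling the prime and factoring univariate polynomials over finite fields take expected polynomial time \cite{vzGG13}. The remaining work is polynomially many field operations. Stopping after ten times a bound on the expected running time gives a worst-case polynomial algorithm with error less than $1/3$.
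\end{proof}

\subsection{Optimal faces and the role of the hypotheses}
We return to the question of \cite{BCN26}, now for an arbitrary semidefinite program in standard form.

\begin{corollary}\label{cor:optimal}
Consider a real or complex program $\min\{\langle C,X\rangle:X\succeq0,\ \langle A_j,X\rangle=b_j\}$ with rational data, promised to have a nonempty bounded optimal set $F\ne\{0\}$. Suppose that a rational basis of the span of the ranges of the members of $F$ is supplied. Then one can decide in randomized polynomial time whether $F$ is the convex hull of its rank-one members. In particular, it suffices to supply the slack of a strictly complementary dual solution, if that slack is rational.
\end{corollary}
\begin{proof}
Let the columns of $U$ be the supplied basis. Averaging optimal matrices gives $X_0\in F$ with $\range X_0=\range U$. If $X$ is feasible and supported on this range, then $X_0\pm\varepsilon(X-X_0)$ are feasible for small $\varepsilon$, so $X$ is optimal. Hence $R\mapsto URU^*$ is a rank-preserving affine bijection onto $F$ from
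\[
F'=\{R\succeq0:\langle U^*A_jU,R\rangle=b_j\text{ for all }j\}.
\]
This set contains a positive definite matrix $R_0$. Also $b\ne0$, since otherwise $F'$ would be a nonzero cone.

Let $L$ consist of the matrices $R$ for which $(\langle U^*A_jU,R\rangle)_j=\theta(R)b$ for some scalar $\theta(R)$. If a nonzero $R\in K(L)$ had $\theta(R)\le0$, then $R-\theta(R)R_0$ would be a nonzero recession direction of $F'$. Thus $K(L)$ is the cone over $F'$, and Theorem~\ref{thm:recognition} applies. Under strict complementarity, $\range U$ is the kernel of the dual slack.
\end{proof}

\begin{remark}\label{rem:limits}
Two natural strengthenings of Theorem~\ref{thm:recognition} meet known obstacles. The optimal face of a Max-Cut relaxation with optimal slack $S$ is a base of $K(L)$ for the real space
\[
L=\{X:SX=0,\ X_{11}=\cdots=X_{nn}\}.
\]
Exact semidefinite feasibility reduces to deciding whether such a face, with $S$ rational, is generated by cuts \cite[Theorem~A]{BCN26}. An algorithm without the promise would therefore place that problem in $\mathsf{BPP}$.

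Rank one also cannot be replaced by a rank bound given in the input, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The circulations of a strongly connected digraph on $\nu$ vertices, written as diagonal matrices, form a strictly feasible space. Its extreme rays are the directed cycles, and their ranks are the cycle lengths. They all have rank less than $\nu$ exactly when the digraph is not Hamiltonian.
\end{remark}

\section{Conclusion and further questions}
\label{sec:conclusion}
For a strictly feasible relaxation of real or complex quadratic equations, exactness for all objectives can be decided in randomized polynomial time. The reason is that the property continues analytically among strictly feasible spaces. After splitting direct sums, one general face decides it, and the resulting recursion can be carried out over finite fields.

Three questions remain. The algorithm of \cite{BCN26} for faces of the elliptope is deterministic, and we do not know whether the general algorithm can be derandomized. Theorem~\ref{thm:B} characterizes complex ROG spaces recursively, but does not list them as \cite{BSV17} does in the real case. Finally, inequalities need a different argument, because rigidity fails for them. The relaxation of the complement of two open unit discs in the plane is rank-one generated when the discs are disjoint, and not when their boundary circles cross \cite{AKW23}. We leave open the complexity of recognition for arbitrarily many quadratic inequalities.

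\end{document}
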